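# Identifying Causal Mechanism Shifts Under Generic Additive Models with Arbitrary Invariant Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

When a system is observed in several environments, such as healthy and diseased tissue, one often wants to know which variables have changed their causal mechanism. Score-based methods answer this question for nonlinear additive noise models (ANMs), but they assume that there are no latent confounders. We remove this assumption. The noise vector may have any positive joint density, with arbitrary dependence, provided that it is the same in all environments. The graph is unknown, and the structural functions are generic (for example, Gaussian process draws) and keep their parent sets. In this setting we determine exactly which shifts the population distributions reveal. We give a procedure that returns every shifted variable with no shifted ancestor, every shifted variable that together with its ancestors takes at least three configurations of functions, and nothing else. The remaining shifts can all be explained away by confounding. Three environments can therefore identify any number of shifts under any number of confounders, whereas any two environments can be explained by a single shift. We also determine all minimal sets of shifted variables compatible with the distributions, and give a condition under which the effect of intervening on all shifted variables is identified.

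## 1 Introduction

In many applications of causal inference, the main question is where a system has changed. An engineer looks for the faulty components of a plant, and a biologist looks for the genes whose regulation differs between stages of a disease. A change in one mechanism alters the distribution of the variables downstream, so the task is to separate the variables that changed from those that only responded.

This task has been studied for linear models [Wang *et al.*, 2018] and for nonlinear ANMs with Gaussian noise [Chen *et al.*, 2023]. Xia *et al.* [2025] removed the parametric assumption on the noise. These works require independent noise terms, and Xia *et al.* name latent confounders as an open direction. The restriction matters in their motivating application, since a set of measured genes usually has unmeasured common regulators.

Confounding changes the nature of the problem. Suppose that $X_1\to X_2$, that the two variables share a hidden cause, and that only the mechanism of $X_1$ shifts. The conditional law of $X_2$ given $X_1$ then typically changes too, because a given value of $X_1$ carries different information about the hidden cause. If the confounding is unrestricted, the regression of $X_2$ on $X_1$ is biased by an unknown function. It is then unclear whether a shift of $X_2$ can ever be established.

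We show that it can. An ANM whose noise law is invariant determines a transport map between any two environments, and for generic functions these maps can be recovered without knowing the graph. With three environments, the maps can be composed along a loop that returns all ancestors of a variable to their starting values. The confounding bias cancels along such a loop. An unshifted variable returns to its starting value, so a variable that fails to return is shifted.

All our results concern population distributions. They assume an invariant positive noise density and generic functions with fixed parent sets (Assumptions 1 and 2). Our contributions are:

- We give a procedure that recovers all shifted variables except an explicitly described class of *shadowed* ones, with no false positives (Theorem 1). It needs no knowledge of the graph and no restriction on which variables are confounded.
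- We determine all minimal sets of shifted variables among all confounded ANMs that generate the same distributions (Theorem 2). The competing models need not be generic. In particular, shadowed shifts can always be explained away, and two environments never certify a shift downstream of another one.
- We show that, if no shift is shadowed and a rank condition holds, the effect of jointly intervening on the shifted variables is identified (Theorem 3).

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the results and the procedure, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendix.

## 2 Related Work

**Mechanism Shifts without Confounding.** DCI [Wang *et al.*, 2018] tests the invariance of regression coefficients and residual variances in linear Gaussian models. iSCAN [Chen *et al.*, 2023] and CMSI [Xia *et al.*, 2025] remove common leaves of nonlinear ANMs one at a time and test each leaf with the score of the pooled data. These methods work with two environments, but they rely on independent noise.

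**Latent Confounders.** Methods based on conditional invariance identify equivalence classes of graphs and targets [Jaber *et al.*, 2020]. Varici *et al.* [2022], for linear models, and Yang *et al.* [2024], for changes of noise, recover sets that can be larger than the true target set. Rahman *et al.* [2026] study the family of root-cause sets compatible with two distributions and a given confounded graph. They observe that its minimal members need not be unique, and that testing a downstream variable amounts to testing the validity of an instrument. Theorem 2 computes the analogous minimal sets for generic ANMs with an unknown graph. BackShift [Rothenhäusler *et al.*, 2015] also assumes invariant confounding and needs three environments, but its model is linear with fixed coefficients. The same is true of the coefficients in [Xu *et al.*, 2026], where the noise law varies.

**Transport Maps and Cocycles.** The closest technique comes from econometrics. Torgovitsky [2015] and D'Haultfœuille and Février [2015] identify triangular models with a discrete instrument by iterating quantile maps between instrument values, and the latter study the orbits of the group that these maps generate. Gunsilius [2023] treats multivariate models. In these works it is known which equation the instrument enters, whereas here that is the unknown. Our transport maps are Knothe–Rosenblatt maps [Rosenblatt, 1952]. Dance and Bloem-Reddy [2024] use such maps and cocycles for inference in a given causal graph. We also borrow three classical ideas: closed orbits as obstructions to cohomological equations [Livšic, 1972], the analysis of invariant functions of skew products [Schmidt, 1977], and the free differential calculus [Magnus, 1939; Fox, 1953].

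## 3 Preliminaries and Background

Let $V=\{1,\dots,d\}$, and let $[H]=\{1,\dots,H\}$ index $H\ge2$ environments. For a DAG $G$ on $V$, write $\mathbf{PA}_i$ and $\mathbf{AN}_i$ for the parents and the strict ancestors of $i$. "Almost everywhere" (a.e.) refers to Lebesgue measure.

**Definition 1 (Confounded ANM).** *A confounded ANM consists of a DAG $G$, Borel functions $f_i^h$, and one probability law $\nu$ on $\mathbb R^d$. Its distribution $\mathbb P^h$ in environment $h$ is the law of the solution of*

$$X_i^h=f_i^h(X^h_{\mathbf{PA}_i})+N_i\quad(i\in V),\qquad N\sim\nu. \tag{1}$$

The coordinates of $N$ may be dependent. This covers $N_i=g_i(U,\varepsilon_i)$, where the $g_i$ are arbitrary and $U$ is any collection of exogenous latent variables. The law $\nu$ does not depend on $h$.

**Definition 2 (Shifted Variable).** *Let $\Pi_i$ be the partition of $[H]$ in which $a$ and $b$ share a block when $f_i^a=f_i^b$ a.e. The family $(\Pi_i)_{i\in V}$ is the shift pattern. Node $i$ is shifted if $\Pi_i$ has at least two blocks, and $S$ is the set of shifted nodes.*

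With independent noise, this is equivalent to a change in the conditional law of $X_i$ given its parents. We call a node *moving* if it is shifted or has a shifted ancestor, and *static* otherwise.

**Definition 3 (Types of Shift).** *Two environments have the same configuration at $i$ if they share a block of $\Pi_j$ for every $j\in\mathbf{AN}_i\cup\{i\}$. A shifted node $i$ is*

- *a source if it has no shifted ancestor;*
- *exposed if it has a shifted ancestor and there are at least three configurations at $i$;*
- *shadowed if it has a shifted ancestor and there are exactly two configurations at $i$.*

*We write $R$ for the set of sources and $E$ for the set of exposed nodes.*

**Definition 4 (Basis of Sources).** *For $j\in R$, let $W_j\subseteq\mathbb R^H$ be the space of vectors that are constant on each block of $\Pi_j$. A set $B\subseteq R$ is independent if $\dim\sum_{j\in B'}W_j\ge|B'|+1$ for every nonempty $B'\subseteq B$. A basis is a maximal independent subset of $R$.*

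For example, if every source has $H$ different functions, then $B$ is independent exactly when $|B|\le H-1$.

**Definition 5 (Explanation).** *An explanation of $\mathbb P^1,\dots,\mathbb P^H$ is any confounded ANM that generates these distributions. Its DAG, its Borel functions and its noise law are unrestricted.*

**Problem definition.** Given only $\mathbb P^1,\dots,\mathbb P^H$, recover as much of $S$ as possible, and determine the minimal sets that can be the shifted set of an explanation.

## 4 Method

A map of $\mathbb R^d$ is *unit-triangular* for an order of $V$ if its $i$th coordinate is $x_i$ plus a Borel function of the earlier coordinates. For a fixed order, these maps form a group and preserve Lebesgue measure. The residual map $\Phi_h(x)=(x_i-f_i^h(x_{\mathbf{PA}_i}))_{i\in V}$ is unit-triangular for any topological order and sends $\mathbb P^h$ to $\nu$. Hence $T_{ab}=\Phi_a^{-1}\circ\Phi_b$ sends $\mathbb P^b$ to $\mathbb P^a$, and

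$$(T_{ab}x)_i-x_i=f_i^a\big((T_{ab}x)_{\mathbf{PA}_i}\big)-f_i^b(x_{\mathbf{PA}_i}). \tag{2}$$

These *transport maps* do not depend on $\nu$. We write $T_h=T_{h1}$.

### 4.1 Main Results

Fix any DAG $G$, any shift pattern, and any noise law that satisfies the following assumption.

**Assumption 1.** *The law $\nu$ has a density that is positive a.e.*

No smoothness or moment condition is needed. We express genericity of the functions by a random perturbation, which may be arbitrarily small.

**Assumption 2.** *For each node $i$ and block $\beta\in\Pi_i$, the function used by the environments in $\beta$ is*

$$f_{i,\beta}=\bar f_{i,\beta}+\sum_{k\ge1}\xi_{i,\beta,k}\,\psi_{i,k}. \tag{3}$$

*Here $\bar f_{i,\beta}$ is any fixed continuous function on $\mathbb R^{\mathbf{PA}_i}$. The $\psi_{i,k}$ are bounded continuous functions whose span is dense in $C(\mathbb R^{\mathbf{PA}_i})$ for locally uniform convergence. The coefficients $\xi_{i,\beta,k}$ are independent random variables with densities, and the series converges locally uniformly almost surely.*

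A Gaussian process with any continuous mean and a squared exponential kernel is an example: take Gaussian coefficients and the functions $e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$, with $\alpha$ a multi-index. For a root node, (3) is a random constant. Below, "almost surely" (a.s.) refers to the draw of the functions, and $\mathbb P^h$ is the distribution given that draw.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 2 applied to $\mathbb P^1,\dots,\mathbb P^H$ almost surely returns exactly $R\cup E$. In particular, it returns $S$ whenever no node is shadowed.*

The next theorem compares the true model with every competitor.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold almost surely.*

1. *The shifted set of every explanation contains $E\cup B$ for some basis $B$.*
2. *For every basis $B$, some explanation has shifted set exactly $E\cup B$.*

*Thus the minimal shifted sets are exactly the sets $E\cup B$. Every explanation shifts all of $S$ if and only if no node is shadowed and $R$ is independent.*

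An exposed shift therefore survives any change of causal order, functions or confounding, while all shadowed shifts can be removed at once. Theorem 1 recovers all sources even when $R$ is not independent. This is consistent with Theorem 2, because the explanations constructed there omit a source by giving it a finely tuned, non-generic dependence on other sources.

**Corollary 1.** *Under Assumptions 1 and 2, the following hold almost surely.*

1. *If every source has at least three different functions, Algorithm 2 returns $S$. This is possible with $H=3$, for any graph and any set $S$.*
2. *If $H=2$, then for every source there is an explanation in which that source is the only shifted node.*

*Proof.* Every shifted node that is not a source has a source among its ancestors, so in the first case it is exposed. In the second case $E$ is empty and every $W_j$ equals $\mathbb R^2$, so each single source is a basis. ∎

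Once the shifted variables are found, one may ask what would happen if they were controlled.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that no node is shadowed and that $\dim\sum_{j\in B}W_j\ge|B|+2$ for every nonempty $B\subseteq R$. Almost surely, every explanation with a minimal shifted set has shifted set $S$ and gives the true distribution of $X$ under $\mathrm{do}(X_S=s)$, for a.e. $s$.*

The conditions hold, for example, when $H=3$ and there is one source with three different functions, whatever the number of shifts downstream.

### 4.2 The Identification Procedure

**Selection of an Order.** For $A\subseteq V$ and $j\notin A$, define

$$J^h_{j\mid A}(\omega)=\mathbb E\,\Big|\mathbb E\big[e^{\mathrm i\omega X_j^h}\mid X_A^h\big]\Big|^2,\qquad\omega\in\mathbb R. \tag{4}$$

This is the characteristic function of the difference of two conditionally independent copies of $X_j^h$. It is unchanged when the conditional laws are translated. Algorithm 1 appends nodes for which it is the same in all environments.

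> **Algorithm 1** Grow
>
> **Input:** $U\subseteq V$. **Output:** an ordered subset of $U$.
>
> 1. Start with the empty list $A$.
> 2. While some $j\in U\setminus A$ satisfies $J^1_{j\mid A}=\dots=J^H_{j\mid A}$, append one such $j$ to $A$.
> 3. Return $A$.

**Recovery of the Transport Maps.** Let $A$ be the set of predecessors of $j$ in the order found, and let $\mu_j^h(x_A)$ be the conditional median of $X_j^h$ given $X_A^h=x_A$. The transport maps are computed recursively by

$$(T_hx)_j=x_j-\mu_j^1(x_A)+\mu_j^h\big((T_hx)_A\big). \tag{5}$$

**Selection of Shifted Variables.** Let $A_i$ be the set of other nodes without which Algorithm 1 cannot reach $i$. With $X\sim\mathbb P^1$, define

$$\Delta_i=\inf_g\sum_{h=2}^H\mathbb E\min\Big\{1,\ \big|(T_hX)_i-X_i-g\big((T_hX)_{A_i}\big)+g(X_{A_i})\big|\Big\}, \tag{6}$$

where $g$ ranges over Borel functions. In view of (2), this measures how well a single function accounts for the displacement of $X_i$ in all environments.

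> **Algorithm 2** Shift Identification by Transport
>
> **Input:** $\mathbb P^1,\dots,\mathbb P^H$. **Output:** a set of shifted nodes.
>
> 1. Compute the order $\mathrm{Grow}(V)$ and the maps $T_h$ by (5).
> 2. For each $k\in V$, compute $U_k=\mathrm{Grow}(V\setminus\{k\})$.
> 3. For each $i\in V$, set $A_i=\{k\ne i: i\notin U_k\}$.
> 4. Return $\{i:\Delta_i>0\}$.

**Complexity.** The procedure uses $O(d^3)$ comparisons of the functions (4), $dH$ conditional medians and $d$ minimizations. These are operations on population distributions. We make no claim about estimating them from finite samples.

## 5 Examples

### 5.1 Three Environments Cancel the Confounding

Let $X_1^h=c_h+N_1$ and $X_2^h=f^h(X_1^h)+N_2$. The constants $c_h$ are known up to a common offset from the laws of $X_1^h$. The conditional median of $X_2^h$ given $X_1^h=x$ is

$$r^h(x)=f^h(x)+\mu(x-c_h),$$

where the conditional median $\mu$ of $N_2$ given $N_1$ is the unknown confounding bias. The $r^h$ typically differ even when the $f^h$ agree. However, summing over $(a,b)\in\{(1,2),(2,3),(3,1)\}$ gives

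$$\sum_{(a,b)}(r^a-r^b)(x+c_a+c_b)=\sum_{(a,b)}(f^a-f^b)(x+c_a+c_b), \tag{7}$$

because the terms $\mu(x+c_b)-\mu(x+c_a)$ cancel. The left side is observable, and it vanishes if node 2 is unshifted.

If $f^1=f^2$ and $f^3=f^1+\delta$, the right side equals $\delta(x+c_1+c_3)-\delta(x+c_2+c_3)$. When $c_1\ne c_2$, node 2 is exposed, and (7) detects it unless $\delta$ has period $c_1-c_2$. When $c_1=c_2\ne c_3$, node 2 is shadowed and (7) vanishes.

### 5.2 Two Environments Do Not

In the same model take $H=2$, $c_1=0$, $c_2=1$, $f^1(x)=x^2$ and $f^2(x)=x^2+x$. Both nodes are shifted. Yet in both environments

$$X_2=\tfrac32X_1^2+\tfrac12X_1+N_2',\qquad N_2'=N_2-\tfrac12N_1(N_1+1),$$

and the law of $(N_1,N_2')$ does not depend on the environment. This is an explanation with polynomial functions in which node 2 is unshifted.

### 5.3 One Altered Environment per Variable

In the simulations of Xia *et al.* [2025], each shifted node is altered in a single environment. Consider this shift pattern with $H\ge3$, under Assumptions 1 and 2. A shifted node is shadowed exactly when it has shifted ancestors and all of them are altered in the same environment as the node itself. Algorithm 2 recovers every other shifted node, whatever the confounding.

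## 6 Conclusion

For generic nonlinear ANMs with an invariant positive noise density, we have determined which mechanism shifts are identifiable under arbitrary latent confounding. A shift downstream of another one is forced by the distributions exactly when the node and its ancestors take at least three configurations.

This addresses the first of the two questions about confounders raised by Xia *et al.* [2025]. We do not answer the second, which concerns shifts of the confounders themselves. That question needs further assumptions, since a freely varying $\nu$ explains any distributions with all functions equal to zero. Interventions that remove parents and finite-sample guarantees also remain open.

## Appendix: Proofs

Assumptions 1 and 2 hold throughout, so each $\mathbb P^h$ has an a.e. positive density. We use Fubini's theorem in the following form: a jointly measurable property that holds a.s. for each fixed $x$ holds, a.s., for a.e. $x$. When the node $i$ is clear, $[a]$ denotes the block of $\Pi_i$ that contains $a$. The set of static nodes is $Z$. A set of nodes is *ancestral* if it contains the parents of its members. A Borel function $\varphi$ is *invariant* if $\varphi\circ T_h=\varphi$ a.e. for all $h$.

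### A.1 Two Consequences of Genericity

**Lemma 1.** *Fix a node $j$.*

*(a) The values $f_{j,\beta}(p)$ at finitely many distinct pairs $(\beta,p)$ have a joint density.*

*(b) Let $\Theta$ be a complex function of a tuple $(g_\beta)_{\beta\in\Pi_j}$ of continuous functions. Suppose that $\Theta$ is continuous for locally uniform convergence, and real-analytic on every finite-dimensional affine family with bounded directions. If $\Theta\not\equiv0$, then $\Theta((f_{j,\beta})_\beta)\ne0$ a.s.*

*Proof.* (a) Different blocks are independent, so consider one block and $n$ distinct points. Since the $\psi_{j,k}$ have dense span, some $n$ of them have an invertible evaluation matrix at these points. Given the other coefficients, the values are an invertible affine image of a vector with a density.

(b) Condition on the coefficients with $k>m$. As an analytic function of the remaining coefficients, $\Theta$ either vanishes identically or has a null zero set. Suppose that $\Theta=0$ with positive probability. Then there is a realization for which the series converge and the first alternative holds for every $m$. The tails of these series tend to zero. By continuity, $\Theta(\bar f+p)=0$ for every tuple $p$ of finite linear combinations of the $\psi_{j,k}$. By density, $\Theta\equiv0$. ∎

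### A.2 The Transport Maps Are Identified

Call $A\subseteq V$ *closed* if it contains the parents of each of its moving nodes. Call an order *admissible* if its initial segments are closed. Topological orders are admissible. By (2) and induction, $T_h$ fixes all static coordinates. It also follows that, for closed $A$, $(T_hx)_A$ depends only on $x_A$, and that this map is unit-triangular for every admissible order of $A$.

**Lemma 2.** *Almost surely, for every closed $A$ and $j\notin A$, we have $J^1_{j\mid A}=\dots=J^H_{j\mid A}$ if and only if $A\cup\{j\}$ is closed.*

*Proof.* We start with an observation.

(∗) If a unit-triangular map with $j$ last sends the law of $X^1_{A\cup\{j\}}$ to that of $X^h_{A\cup\{j\}}$, then $J^h_{j\mid A}=J^1_{j\mid A}$.

Indeed, such a map relabels the conditioning value bijectively and translates the conditional law. Applied to $T_h$, this proves the "if" direction. For the converse, couple the environments by $X^h=\Phi_h^{-1}(N)$.

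*Step 1: a.s., for each moving node $m$, the laws of $X_m^1,\dots,X_m^H$ are not all equal.* We use induction in a topological order. Condition on the functions of all other nodes, and put $Y^h=X^h_{\mathbf{PA}_m}$. As functions of $(f_{m,\beta})_\beta$, the differences $\mathbb Ee^{\mathrm i\omega X_m^h}-\mathbb Ee^{\mathrm i\omega X_m^1}$ have the continuity and analyticity required in Lemma 1(b), by dominated convergence. It suffices to show that one of them, with $\omega$ rational, is not identically zero.

Suppose that all of them are. Substitute $f_{m,\beta}=g_\beta/\omega$ and let $\omega\to0$. Then $\mathbb E\exp(\mathrm i g_{[h]}(Y^h))$ is independent of $h$, for all continuous $g_\beta$. If $m$ is shifted, the constants $0$ and $\pi$ contradict this. If $m$ is unshifted, linear functions $g$ show that all $Y^h$ have the same law. This contradicts the induction hypothesis, since $m$ has a moving parent.

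*Step 2.* Let $A$ be closed and $A\cup\{j\}$ not closed. Then $j$ is moving and has a parent $k\notin A$. No descendant of $j$ lies in $A$, since closedness would then force $j\in A$. Hence the $\sigma$-field $\mathcal A=\sigma(X_A^h)$ does not depend on the functions of $j$. It does not depend on $h$ either, because $A$ is closed.

Condition on the functions of all other nodes. Let $N,\tilde N$ be conditionally independent copies given $\mathcal A$, and let $Y^h,\tilde Y^h$ be the corresponding values of $X^h_{\mathbf{PA}_j}$. Then

$$J^h_{j\mid A}(\omega)=\mathbb E\cos\Big(\omega\big[f_j^h(Y^h)-f_j^h(\tilde Y^h)+N_j-\tilde N_j\big]\Big).$$

By Lemma 1(b), it suffices to show that some $J^h_{j\mid A}(\omega)-J^1_{j\mid A}(\omega)$, with $\omega$ rational, is not identically zero in the functions of $j$. Otherwise, the same substitution shows that

$$\mathbb E\cos\big(g_{[h]}(Y^h)-g_{[h]}(\tilde Y^h)\big)\ \text{ is independent of }h \tag{8}$$

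for all continuous $g_\beta$. Since $k\notin A$ and $\mathbb P^h$ has a density, the difference $Y_k^h-\tilde Y_k^h$ has no atoms.

If $j$ is shifted, take $h\notin[1]$, $g_{[1]}=0$ and $g_{[h]}(y)=y_k$. The expectation in (8) is $1$ in environment $1$ and less than $1$ in environment $h$, a contradiction.

If $j$ is unshifted, bounded pointwise limits extend (8) to $g=\pi\mathbf 1_C$, for any half-open box $C$. The expectation then equals $1-4\Pr(Y^h\in C,\tilde Y^h\notin C)$, so this probability is independent of $h$. Partition a box $C$ into boxes $C_l$ whose diameters tend to zero. Since $Y^h\ne\tilde Y^h$ with probability one,

$$\sum_l\Pr(Y^h\in C_l,\ \tilde Y^h\notin C_l)\longrightarrow\Pr(Y^h\in C).$$

So all $Y^h$ have the same law. This contradicts Step 1, since $j$ has a moving parent. There are finitely many pairs $(A,j)$, and the lemma follows. ∎

**Lemma 3.** *(a) For an admissible order, $T_h$ is the a.e. unique unit-triangular map that sends $\mathbb P^1$ to $\mathbb P^h$, and it satisfies (5).*

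*(b) Almost surely, every topological order of every explanation is admissible, and the transport maps of the explanation equal the $T_h$ a.e.*

*Proof.* (a) Let $T$ be such a map, and let $A$ be the set of predecessors of $j$. For a.e. $x_A$, the law of $X_j^h$ given $X_A^h=(Tx)_A$ is the law of $X_j^1$ given $X_A^1=x_A$, translated by $(Tx)_j-x_j$. These laws have a.e. positive densities and hence unique medians. So $T$ satisfies (5), which determines it recursively a.e.

(b) The transport maps of the explanation are unit-triangular for its own order. By (∗), the functions $J^h_{j\mid A}$ agree whenever $A$ is the set of predecessors of $j$ in that order. By Lemma 2 and induction, every initial segment is closed. Now apply (a). ∎

### A.3 Loops of Environments

Let $F$ be the countable group with generators $t_{ab}$ ($a,b\in[H]$) and relations $t_{ab}t_{bc}=t_{ac}$. It is generated by the $t_{h1}$, and it acts on $\mathbb R^d$ by $t_{ab}x=T_{ab}x$.

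The following objects record which function values are added to $x_i$ along a word in $F$. They depend only on $G$ and the shift pattern. They are defined along a topological order, and Lemma 4(a) justifies the recursion.

- $K_i=\bigcap_{j\in\mathbf{PA}_i}L_j$, with $K_i=F$ for a root, and $Q_i=F/K_i$.
- $\mathbb A_i$ is the free abelian group with basis $e(\beta,q)$, where $\beta\in\Pi_i$ and $q\in Q_i$. The group $F$ acts on it by $e(\beta,q)\cdot w=e(\beta,qw)$.
- $z_i:F\to\mathbb A_i$ is defined by

$$z_i(t_{ab})=e([a],t_{ab})-e([b],1),\qquad z_i(vw)=z_i(v)\cdot w+z_i(w). \tag{9}$$

- $L_i=\{w\in F:z_i(w)=0\}$.

The map $z_i$ is well defined because the pairs $(t_{ab},z_i(t_{ab}))$ satisfy the relations of $F$ under the group law $(v,\alpha)(w,\alpha')=(vw,\alpha\cdot w+\alpha')$. It is a Fox derivative in which environments with the same function are merged.

**Lemma 4.** *For every node $i$ the following hold.*

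*(a) $L_i\subseteq K_i$ are normal subgroups of $F$, and $K_i\subseteq L_j$ for all $j\in\mathbf{AN}_i$. The groups $Q_i$ and $F/L_i$ are torsion-free and solvable. The map $z_i$ is additive on $K_i$, and $z_i(v^{-1}wv)=z_i(w)\cdot v$ for $w\in K_i$ and $v\in F$. If $i\notin S$, then $L_i=K_i$.*

*(b) Put $\langle e(\beta,q),x\rangle=f_{i,\beta}((qx)_{\mathbf{PA}_i})$ and extend additively to $\mathbb A_i$. This pairing is well defined, depends on $x$ only through $x_{\mathbf{AN}_i}$, and satisfies*

$$(wx)_i-x_i=\langle z_i(w),x\rangle. \tag{10}$$

*In particular, $L_i$ fixes $x_i$ and $K_i$ fixes $x_{\mathbf{AN}_i}$.*

*(c) Fix $x$ and linearly independent $\alpha_1,\dots,\alpha_m\in\mathbb A_i$. Given the functions of all other nodes, the vector $(\langle\alpha_l,x\rangle)_{l\le m}$ a.s. has a conditional density.*

*Proof.* We use induction in a topological order.

(a) The subgroup $K_i$ is normal, and $Q_i$ embeds in $\prod_{j\in\mathbf{PA}_i}F/L_j$, so it is torsion-free and solvable. The inclusions $K_i\subseteq L_j$ follow from the induction hypothesis.

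If we forget the blocks, (9) telescopes and $z_i(w)$ becomes $e(w)-e(1)$. Hence $L_i\subseteq K_i$, with equality when there is only one block. Since $K_i$ acts trivially on $\mathbb A_i$, (9) gives additivity and the conjugation formula. So $L_i$ is normal and $K_i/L_i$ embeds in $\mathbb A_i$. Therefore $F/L_i$ is torsion-free and solvable.

(b) By induction $K_i$ fixes the parent coordinates, so the pairing is well defined. It depends only on $x_{\mathbf{AN}_i}$ because $\mathbf{AN}_i$ is closed. Equation (10) for generators is (2). It extends to products because $\langle\alpha,wx\rangle=\langle\alpha\cdot w,x\rangle$.

(c) Suppose that $v\ne w$ in $Q_i$. Then $vw^{-1}\notin L_j$ for some parent $j$, so $z_j(v)-z_j(w)=z_j(vw^{-1})\cdot w\ne0$. By (10) and part (c) for $j$, we have $(vx)_j\ne(wx)_j$ a.s. Since $Q_i$ is countable, the points $(qx)_{\mathbf{PA}_i}$, $q\in Q_i$, are a.s. distinct. They do not depend on the functions of $i$. By Lemma 1(a), the vector in question is a surjective linear image of a vector with a density. ∎

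An element of $K_i\setminus L_i$ is thus a loop that returns the ancestors of $i$ and a.s. displaces $x_i$. The next lemma produces such loops. For exposed nodes they exist because a solvable group contains no free group of rank two.

**Lemma 5.** *(a) If $a,b$ have the same configuration at $i$, then $t_{ab}\in L_i$. If they lie in different blocks of $\Pi_i$, then $t_{ab}\notin L_i$.*

*(b) If $i$ is a source or is shadowed, then $F/L_i$ is abelian.*

*(c) If $i$ is a source or is exposed, then $L_i\ne K_i$.*

*Proof.* (a) In the first case, induction gives $t_{ab}\in K_i$, so $z_i(t_{ab})=e([a],1)-e([b],1)=0$. In the second case, the two basis elements in (9) are different.

For a source, (a) gives $K_i=F$ and $L_i\ne F$, and $F/L_i$ embeds in $\mathbb A_i$. This proves (b) and (c) for sources.

For a shadowed node, choose $b$ whose configuration differs from that of environment $1$. By (a), each $t_{h1}$ equals $1$ or $t_{b1}$ modulo $L_i$. So $F/L_i$ is cyclic, which completes (b).

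Now let $i$ be exposed. If two environments $a,b$ use the same functions on $\mathbf{AN}_i$ but different functions at $i$, then $t_{ab}\in K_i\setminus L_i$ by (a). We may therefore assume that different configurations at $i$ differ on $\mathbf{AN}_i$.

Choose $a,b,c$ with pairwise different configurations, not all in one block of $\Pi_i$. Label them so that the block $[c]$ contains neither $a$ nor $b$. Put $\sigma=t_{ba}$ and $\tau=t_{ca}$. Since $a$ and $b$ differ at an ancestor, (a) gives $\sigma\notin K_i$. Hence $\sigma$ has infinite order in $Q_i$.

Since $Q_i$ is solvable, some nonempty reduced word in the letters $\sigma^{\pm1},\tau^{\pm1}$ is trivial in $Q_i$. Let $w=r_m\cdots r_1$ be a shortest one, and put $w_l=r_l\cdots r_1$ and $w_0=1$. By minimality, $w_0,\dots,w_{m-1}$ are distinct in $Q_i$. The word contains a letter $\tau^{\pm1}$, because $\sigma$ has infinite order.

Consider the terms with block $[c]$ in $z_i(w)=\sum_lz_i(r_l)\cdot w_{l-1}$. A letter $r_l=\tau$ contributes $e([c],w_l)$, a letter $r_{l'}=\tau^{-1}$ contributes $-e([c],w_{l'-1})$, and the other letters contribute nothing. A cancellation requires $w_l=w_{l'-1}$ in $Q_i$, and then also $w_{l-1}=w_{l'}$. If $l<l'$, the first equality forces $l'=l+1$. If $l'<l$, the second forces $l=l'+1$. In both cases $w$ would not be reduced. So no cancellation occurs, and $w\in K_i\setminus L_i$. ∎

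Let $\mathrm{cl}(i)$ be the smallest closed set that contains $i$, and put $D_i=\mathrm{cl}(i)\setminus\{i\}$. If $i$ is static, then $D_i=\emptyset$. If $i$ is moving, then $D_i$ is closed and $\mathbf{PA}_i\subseteq D_i\subseteq\mathbf{AN}_i$. Moreover, $D_i$ contains every moving ancestor of $i$ together with its parents.

**Lemma 6.** *Almost surely, every shadowed node $i$ has an invariant function of the form $\varphi_i(x)=x_i-g(x_{D_i})$.*

*Proof.* Choose $b$ as in the proof of Lemma 5(b), and put $\tau=t_{b1}$. On the coordinates $\mathrm{cl}(i)$, each $T_h$ acts as the identity or as $\tau$.

Let $k$ be a source among the ancestors of $i$. Since there are only two configurations at $i$, environments $1$ and $b$ lie in different blocks of $\Pi_k$. The parents of $k$ are static, so $\tau$ adds to $x_k$ the quantity

$$u(x)=f_k^b(x_{\mathbf{PA}_k})-f_k^1(x_{\mathbf{PA}_k}),$$

and $u(\tau x)=u(x)$. By Lemma 1(a), a.s. $u\ne0$ a.e. Put $m(x)=\lfloor x_k/u(x)\rfloor$, with $m(x)=0$ where $u(x)=0$. Then $m(\tau x)=m(x)+1$ a.e. Hence $\varphi_i(x)=(\tau^{-m(x)}x)_i$ is invariant. It has the required form, because $m$ depends only on $x_{D_i}$ and each power of $\tau$ adds to $x_i$ a function of $x_{D_i}$. ∎

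### A.4 Proof of Theorem 1

By Lemma 2, the set built by $\mathrm{Grow}(U)$ is closed at every step. Unions of closed sets are closed, so $U$ has a largest closed subset $A^*$. If the current set $A$ is smaller than $A^*$, the first node of $A^*\setminus A$ in a topological order can be appended. So $\mathrm{Grow}(U)$ returns $A^*$.

It follows that $\mathrm{Grow}(V)$ is an admissible order of $V$, and by Lemma 3(a) formula (5) recovers the $T_h$. It also follows that $i\in U_k$ exactly when $k\notin\mathrm{cl}(i)$. Hence $A_i=D_i$.

If $i$ is static, $g=0$ gives $\Delta_i=0$. If $i$ is moving and unshifted, $g=f_i^1$ gives $\Delta_i=0$ by (2). If $i$ is shadowed, Lemma 6 gives $\Delta_i=0$.

Finally let $i\in R\cup E$, and take $w\in K_i\setminus L_i$ from Lemma 5(c). By Lemma 4, $w$ fixes $x_{D_i}$, and a.s. $(wx)_i\ne x_i$ for a.e. $x$. Suppose that $\Delta_i=0$. Then there are functions $\varphi_n(x)=x_i-g_n(x_{D_i})$ such that $\varphi_n\circ T_h-\varphi_n\to0$ in $\mathbb P^1$-probability for every $h$. Passing to a subsequence, we may assume that the convergence holds a.e.

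The action of $F$ preserves null sets. So the elements $v$ with $\varphi_n\circ v-\varphi_n\to0$ a.e. form a subgroup, which contains the generators and therefore contains $w$. But $\varphi_n(wx)-\varphi_n(x)=(wx)_i-x_i$ for every $n$, a contradiction. Hence $\Delta_i>0$. ∎

### A.5 Invariant Functions

An explanation may let $X_i$ depend on variables that are not its true ancestors. A loop that fixes only the ancestors cannot refute such an explanation. We therefore study all invariant functions.

Define coordinates $y=\Psi(x)$ by

$$y_i=\begin{cases}x_i-f_i^1(x_{\mathbf{PA}_i})&\text{if }i\notin S,\\ \varphi_i(x)&\text{if }i\text{ is shadowed},\\ x_i&\text{if }i\in R\cup E.\end{cases}$$

The map $\Psi$ is unit-triangular for any topological order. For ancestral $A$, the vectors $x_A$ and $y_A$ determine each other. The coordinates $y_i$ with $i\notin R\cup E$ are invariant.

**Lemma 7.** *Almost surely, every invariant function is a.e. equal to a function of $y_{V\setminus E}$.*

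*Proof.* We remove the exposed coordinates in stages, starting from $E'=E$. Suppose that $E'\subseteq E$ is nonempty and contains all exposed ancestors of its members. Suppose also that every invariant function is a.e. free of the coordinates in $E\setminus E'$. We will find a nonempty $I\subseteq E'$, whose members have no descendants in $E'$, such that invariant functions are also free of $y_I$. Replacing $E'$ by $E'\setminus I$ and repeating then proves the lemma.

*Step 1: a subgroup with minimal support.* For a normal subgroup $M$ of $F$, put $\operatorname{supp}M=\{j\in E':M\not\subseteq L_j\}$.

Let $j\in E'$, $w\in K_j\setminus L_j$ and $v\notin K_j$. Such elements exist by Lemma 5, since $j$ is exposed and has a shifted ancestor. The commutator $w^{-1}v^{-1}wv$ lies in $K_j$, and

$$z_j(w^{-1}v^{-1}wv)=z_j(w)\cdot v-z_j(w)\ne0. \tag{11}$$

The inequality holds because $v$ has infinite order in $Q_j$, so it preserves no nonempty finite set of basis elements. Thus the commutator subgroup $[F,F]$ has nonempty support. Among the normal subgroups of $F$ that lie in $[F,F]$ and have nonempty support, choose $M$ whose support $I$ is minimal under inclusion.

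*Step 2: $M\subseteq K_j$ for every $j\in I$.* Suppose that $v\in M\setminus K_j$. The commutator in (11) lies in $M\cap K_j$, so $j\in\operatorname{supp}(M\cap K_j)\subseteq I$.

Let $k$ be the first ancestor of $j$, in a topological order, with $M\not\subseteq L_k$. Then $M\subseteq K_k$, so $L_k\ne K_k$ and $k$ is shifted. Since $M\subseteq[F,F]$, the group $F/L_k$ is not abelian, so $k$ is exposed by Lemma 5(b). Hence $k\in E'$, and so $k\in I$. But $K_j\subseteq L_k$, so $k\notin\operatorname{supp}(M\cap K_j)$. This contradicts the minimality of $I$.

It follows that no $j\in I$ has a descendant $j'\in E'$. Otherwise $L_{j'}\subseteq K_{j'}\subseteq L_j$ would give $j'\in I$, and then $M\subseteq K_{j'}\subseteq L_j$, contradicting $j\in I$.

*Step 3: independent loops.* For $j\in I$, the group $z_j(M)$ is nonzero and is stable under right multiplication by the infinite group $Q_j$. The supports of its elements therefore lie in no common finite set of basis elements, so it has infinite rank.

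Put $m=|I|+1$. We choose $w_1,\dots,w_m\in M$ such that $z_j(w_1),\dots,z_j(w_m)$ are linearly independent for every $j\in I$. The map $z=(z_j)_{j\in I}$ is additive on $M$. Suppose that $w_1,\dots,w_{l-1}$ have been chosen. In the rational span of $z(M)$, the vectors whose $j$th component is a combination of $z_j(w_1),\dots,z_j(w_{l-1})$ form a proper subspace. A rational vector space is not a finite union of proper subspaces, and every vector in this span has a positive integer multiple in $z(M)$. So a suitable $w_l$ exists. These words depend only on $G$ and the shift pattern.

*Step 4: dense translations.* Let $y'$ consist of the coordinates outside $(E\setminus E')\cup I$. Each $w_l$ fixes $y'$ a.e. For sources this holds because $M\subseteq[F,F]$, for nodes in $E'\setminus I$ by the definition of $I$, and for the other coordinates by invariance.

By (10), $w_l$ translates $y_I$ by the vector $\lambda_l=(\langle z_j(w_l),x\rangle)_{j\in I}$. This vector is a function of $y'$, because all ancestors of nodes in $I$ are among the coordinates of $y'$.

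Fix $x$ and condition on the functions of the nodes outside $I$. No node of $I$ is an ancestor of another, so the vectors $(\langle z_j(w_l),x\rangle)_{l\le m}$, $j\in I$, are conditionally independent. By Lemma 4(c), $(\lambda_1,\dots,\lambda_m)$ has a joint density. Hence a.s. the first $|I|$ of these vectors form a basis of $\mathbb R^I$, and the coordinates of $\lambda_m$ in this basis, together with $1$, are rationally independent. By Kronecker's theorem they then generate a dense subgroup of $\mathbb R^I$. Almost surely, this holds for a.e. $y'$.

Now let $\varphi(y',y_I)$ be invariant. For a.e. $y'$, the function $\varphi(y',\cdot)$ is a.e. unchanged by each translation in a dense subgroup. It is therefore a.e. constant, as one sees by mollifying $\arctan\varphi(y',\cdot)$. So $\varphi$ is a.e. free of $y_I$. ∎

### A.6 Proof of Theorem 2

We use the theorem of Rado [1942] in the following form. Finitely many subspaces of a finite-dimensional vector space admit linearly independent representatives, one from each, if and only if, for every $k$, any $k$ of them span a space of dimension at least $k$.

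For $j\in R$, put $u_j=(f_j^h(x_{\mathbf{PA}_j}))_{h\in[H]}\in W_j$. This vector depends only on $x_Z$. For fixed $x$, the family $(u_j)_{j\in R}$ has a density on $\prod_jW_j$, by Lemma 1(a). Apply Rado's theorem to the spaces $W_j/\mathbb R\mathbf 1$, and note that a nonzero polynomial vanishes only on a null set. We obtain, a.s. and for a.e. $x_Z$:

(†) A set $B\subseteq R$ is independent if and only if $(u_j)_{j\in B}$ is linearly independent modulo $\mathbb R\mathbf 1$.

By (2), the group $F$ acts on $y_R=x_R$ through the translations

$$\Lambda=\big\{(\alpha^\top u_j)_{j\in R}:\ \alpha\in\mathbb Z^H,\ \alpha^\top\mathbf 1=0\big\}.$$

**Part 1.** Take an explanation with shifted set $S'$, and fix one of its topological orders. Let $i\in(R\cup E)\setminus S'$, let $A$ be its set of predecessors, and let $f'$ be its function in the explanation. The residual $\varphi(x)=x_i-f'(x_A)$ is preserved a.e. by the transport maps of the explanation. By Lemma 3(b), $\varphi$ is invariant and $A$ is closed. The set $A\cup Z$ is then ancestral and does not contain $i$, so

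$$\varphi=y_i-g(y_{A\cup Z})$$

for a Borel function $g$. If $i\in E$, this contradicts Lemma 7. Hence $E\subseteq S'$.

Now let $i\in R\setminus S'$. By Lemma 7, $g$ is a.e. free of the exposed coordinates. Fix a value of the invariant coordinates $y_{V\setminus(R\cup E)}$ outside a null set. This fixes $x_Z$ and the $u_j$, and turns $g$ into a function $\gamma$ on $\mathbb R^{A\cap R}$. Invariance gives, for every $\lambda\in\Lambda$,

$$\gamma(\zeta+\lambda_{A\cap R})=\gamma(\zeta)+\lambda_i\quad\text{for a.e. }\zeta. \tag{12}$$

We claim that $u_i$ lies in the span of $\mathbf 1$ and $(u_j)_{j\in A\cap R}$. Otherwise some $\alpha\in\mathbb R^H$ is orthogonal to these vectors and has $\alpha^\top u_i=1$. Approximate $n\alpha$, with bounded error, by integer vectors whose entries sum to zero. This yields $\lambda^n\in\Lambda$ with $\lambda^n_{A\cap R}$ bounded and $\lambda_i^n\to\infty$.

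Choose a bounded set $C$ of positive measure on which $\gamma$ is bounded. By (12), $\gamma$ tends to infinity uniformly, up to null sets, on the translates $C+\lambda^n_{A\cap R}$. These translates have the same positive measure and lie in one bounded set. This is impossible for a finite measurable function. (If $A\cap R$ is empty, (12) gives $\lambda_i^n=0$ directly.) The claim follows.

By induction along the order, the vectors $u_j$ with $j\in S'\cap R$ span all $u_j$, $j\in R$, modulo $\mathbb R\mathbf 1$. By (†), $S'\cap R$ contains a basis.

**Part 2.** Let $B$ be a basis. Choose a topological order of $G$ that lists $Z$, then $B$, then $R\setminus B$, and then the other nodes. For $i\in R\setminus B$, property (†) gives Borel coefficients such that, a.e.,

$$u_i\equiv\sum_{j\in B}a_{ij}(x_Z)\,u_j\pmod{\mathbb R\mathbf 1}.$$

Then $x_i-\sum_{j\in B}a_{ij}(x_Z)x_j$ is invariant. Let $\Phi_1'$ be the map $\Psi$ with its $i$th coordinate replaced by this function, for each $i\in R\setminus B$. Define $\Phi_h'=\Phi_1'\circ T_h^{-1}$.

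Each $\Phi_h'$ is unit-triangular for the chosen order, so it is the residual map of a set of functions on the complete DAG for that order. Each $\Phi'_h$ sends $\mathbb P^h$ to the same law, namely the image of $\mathbb P^1$ under $\Phi_1'$. We have therefore constructed an explanation.

The coordinates of $\Phi_1'$ outside $E\cup B$ are invariant, so they agree a.e. with those of every $\Phi_h'$. The shifted set is thus contained in $E\cup B$. By Part 1 it equals $E\cup B$. ∎

### A.7 Proof of Theorem 3

The rank condition makes $R$ independent, and no node is shadowed. By Theorem 2, $S=R\cup E$ is the only minimal shifted set.

We show that a.s. $\Lambda$ is dense in $\mathbb R^R$ for a.e. $x_Z$. If it is not dense, there is a nonzero $\eta\in\mathbb R^R$ with $\eta^\top\lambda\in\mathbb Z$ for all $\lambda\in\Lambda$. The entries of $\sum_j\eta_ju_j$ then differ by integers, and by (†) they are not all equal. So some $p\in\mathbb Z^H\setminus\mathbb R\mathbf 1$ lies in the span of $\mathbf 1$ and the $u_j$.

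Fix such a vector $p$. Modulo $\mathbb R\mathbf 1$, the spaces $W_j$ and the line through $p$ satisfy the condition of Rado's theorem, by the rank assumption. Hence, for fixed $x$, the vectors $p$ and $(u_j)_{j\in R}$ are a.s. linearly independent modulo $\mathbb R\mathbf 1$. There are countably many $p$, so density follows.

By Lemma 7 and the density of $\Lambda$, every invariant function is a.e. a function of $n(x)=\Psi(x)_{V\setminus S}$. Consider an explanation with shifted set $S$, and let $n'(x)$ be its vector of residuals on $V\setminus S$. By Lemma 3(b), $n'$ is invariant. Hence $n'=\theta\circ n$ a.e., for some Borel map $\theta$.

Let $X\sim\mathbb P^1$. In the true model, the outcome of $\mathrm{do}(X_S=s)$ has the law of $X^{(s)}=\Psi^{-1}(s,n(X))$. In the explanation, it has the law of the unique point $x$ with $x_S=s$ and $n'(x)=n'(X)$. The map $\Psi$ preserves Lebesgue measure, and $n(X)$ has a density. By Fubini's theorem, for a.e. $s$ we have, with probability one,

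$$n'(X^{(s)})=\theta(n(X))=n'(X).$$

The two points coincide, and so do their laws. ∎

## References

[Chen *et al.*, 2023] Tianyu Chen, Kevin Bello, Bryon Aragam, and Pradeep Ravikumar. iSCAN: Identifying causal mechanism shifts among nonlinear additive noise models. *NeurIPS*, 2023.

[Dance and Bloem-Reddy, 2024] Hugh Dance and Benjamin Bloem-Reddy. Causal inference with cocycles. *arXiv:2405.13844*, 2024.

[D'Haultfœuille and Février, 2015] Xavier D'Haultfœuille and Philippe Février. Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83(3), 2015.

[Fox, 1953] Ralph H. Fox. Free differential calculus I. *Annals of Mathematics*, 57, 1953.

[Gunsilius, 2023] Florian Gunsilius. A condition for the identification of multivariate models with binary instruments. *Journal of Econometrics*, 2023. With corrigendum and addendum, *arXiv:2607.01429*.

[Jaber *et al.*, 2020] Amin Jaber, Murat Kocaoglu, Karthikeyan Shanmugam, and Elias Bareinboim. Causal discovery from soft interventions with unknown targets: Characterization and learning. *NeurIPS*, 2020.

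[Livšic, 1972] A. N. Livšic. Cohomology of dynamical systems. *Mathematics of the USSR-Izvestiya*, 6, 1972.

[Magnus, 1939] Wilhelm Magnus. On a theorem of Marshall Hall. *Annals of Mathematics*, 40, 1939.

[Rado, 1942] Richard Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 13, 1942.

[Rahman *et al.*, 2026] Md Musfiqur Rahman, Kenneth Lee, Ziwei Jiang, Padmaja Jonnalagedda, Ruocheng Guo, and Murat Kocaoglu. Beyond conditional independence: Root cause analysis with deep causal models. *arXiv:2609.36771*, 2026.

[Rosenblatt, 1952] Murray Rosenblatt. Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23, 1952.

[Rothenhäusler *et al.*, 2015] Dominik Rothenhäusler, Christina Heinze, Jonas Peters, and Nicolai Meinshausen. BackShift: Learning causal cyclic graphs from unknown shift interventions. *NeurIPS*, 2015.

[Schmidt, 1977] Klaus Schmidt. *Cocycles on Ergodic Transformation Groups*. Macmillan India, 1977.

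[Torgovitsky, 2015] Alexander Torgovitsky. Identification of nonseparable models using instruments with small support. *Econometrica*, 83(3), 2015.

[Varici *et al.*, 2022] Burak Varici, Karthikeyan Shanmugam, Prasanna Sattigeri, and Ali Tajer. Intervention target estimation in the presence of latent variables. *UAI*, 2022.

[Wang *et al.*, 2018] Yuhao Wang, Chandler Squires, Anastasiya Belyaeva, and Caroline Uhler. Direct estimation of differences in causal graphs. *NeurIPS*, 2018.

[Xia *et al.*, 2025] Yewei Xia, Xueliang Cui, Hao Zhang, Yixin Ren, Feng Xie, Jihong Guan, Ruxin Wang, and Shuigeng Zhou. Identifying causal mechanism shifts under additive models with arbitrary noise. *IJCAI*, 2025.

[Xu *et al.*, 2026] Danru Xu, Aapo Hyvärinen, and Sara Magliacane. Causal discovery for linear models with latent confounding via multi-domain identifiable representation learning. *arXiv:2610.28134*, 2026.

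[Yang *et al.*, 2024] Yuqin Yang, Saber Salehkaleybar, and Negar Kiyavash. Learning unknown intervention targets in structural causal models from heterogeneous data. *AISTATS*, 2024.
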